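\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\yb}{\bar{\mathbf{y}}}
\newcommand{\ub}{\bar{\mathbf{u}}}
\newcommand{\zb}{\bar{\mathbf{z}}}
\newcommand{\gb}{\bar{\mathbf{g}}}
\newcommand{\eb}{\bar{\mathbf{e}}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mI}{\mathbf{I}}
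\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mL}{\boldsymbol{\Lambda}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Decentralized Minimax Learning\\
with Local Updates and Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a robust model over a network of clients leads to a minimax problem with heterogeneous data and limited communication. The Dec-FedTrack algorithm of Ghiasvand, Reisizadeh, Alizadeh and Pedarsani treats such problems with local updates and gradient tracking. We give a short, self-contained proof of its convergence theorem for nonconvex-strongly-concave objectives. In place of the original seven-term Lyapunov function we use two linear inequalities. One bounds the error caused by the network in terms of the gradient, and the other bounds the gradient in terms of that error. The theorem follows by substituting the first into the second. The algorithm, the assumptions and the orders of the step sizes are unchanged. All constants are explicit, and two terms of the complexity bound improve by a factor of the mixing rate.
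\end{abstract}

\section{Introduction}

In decentralized federated learning, clients train a common model by exchanging messages with their neighbors in a graph. Each client takes several gradient steps between exchanges to save communication. If the clients hold different data, these steps pull their models apart, and \emph{gradient tracking} (GT) counters this with a correction term. If the model must also withstand adversarial perturbations, training becomes a minimax problem.

Ghiasvand et al.~\cite{source} combine these ingredients in Dec-FedTrack. Their main theorem concerns nonconvex-strongly-concave (NC-SC) problems with condition number $\kappa$ on a graph with mixing rate $p$. It states that $O(\kappa^3p^{-2}\epsilon^{-2})$ communication rounds suffice to reach an $\epsilon$-stationary point. The proof takes twelve lemmas. It bounds client drift, client variance and correction error separately for the two players, and merges these bounds through a Lyapunov function whose weights must satisfy eight simultaneous sign conditions.

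\medskip
\noindent\textbf{Contributions.}
We prove the same theorem with no weights to choose. Three observations shorten the argument.
\begin{enumerate}
\item The network analysis needs only Lipschitz gradients. The two players can therefore be stacked into one vector, and the minimax structure enters only through a centralized lemma.
\item In the root-mean-square norm over the whole run, errors add by the triangle inequality. Consensus, tracking and the inner maximization are then three instances of one scalar recursion.
\item The averaging of noise inside a single round already gives the required accuracy. Across rounds the noise may be treated as an arbitrary perturbation, so the only probabilistic step is one variance computation.
\end{enumerate}
The resulting bound is slightly stronger than the original one; see Table~\ref{tab}.

\section{Related Work}

\subsection{Gradient Tracking with Local Updates}
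Dec-FedTrack is the minimax version of K-GT, due to Liu et al.~\cite{kgt}, which brings corrections in the style of SCAFFOLD~\cite{scaffold} to general graphs. The client drift and the correction error used below are taken from \cite{kgt,source}. Besides \cite{source}, the closest work is that of Li~\cite{li}. It studies this method under the name K-GT-Minimax and states a different trade-off between rounds and local steps. Its proof has the same system of recursions and also uses a seven-term Lyapunov function. We know of no earlier proof of the theorem that avoids this construction.

\subsection{Small-Gain Arguments}
Bounding whole sequences by one another and then closing the loop is the small-gain method of control theory. Nedi\'c, Olshevsky and Shi~\cite{diging} applied it to GT for deterministic strongly convex minimization, using an exponentially weighted supremum norm and viewing GT as an inexact gradient method. Xin, Khan and Kar~\cite{xin} use errors summed over time to analyze stochastic nonconvex GT. We borrow both ideas. Our contribution is a decomposition that lets them cover local steps and two time scales with the required dependence on $\kappa$, $p$ and $n$.

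\subsection{Centralized Minimax Optimization}
Lin, Jin and Jordan~\cite{ljj} analyze two-time-scale gradient descent ascent (GDA) by combining descent of the primal function with a recursion for the distance to the inner maximizer. Lemma~\ref{lem:gda} adapts their argument to arbitrary gradient errors.

\begin{table}[t]
\centering
\caption{The two analyses of Dec-FedTrack. Both give $O(\kappa^3\ell p^{-2}\epsilon^{-2})$ rounds, multiplied by an initial gap. The last column shows how the initial squared distance $\delta_0$ to the inner maximizer enters that gap.}
\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Analysis & Lemmas & Local steps $K$ & Term in $\delta_0$\\
\midrule
\cite[Theorem A.1]{source} & 12 &
$O\big(\frac{p^2\sigma^2}{\kappa^2n\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{\kappa^2\sigma^2}{np\epsilon^2}\big)$ & $\frac{\ell\delta_0}{\kappa p}$\\
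Theorem~\ref{thm} & 3 &
$O\big(\frac{\sigma^2}{\epsilon^2}+\frac{\kappa^2\sigma^2}{n\epsilon^2}\big)$ & $\frac{\ell\delta_0}{\kappa}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setup}

A network of $n$ clients aims to solve
\[
\min_{\x\in\R^d}\max_{\y\in\R^q} f(\x,\y),\qquad
f=\frac1n\sum_{i=1}^n f_i,\qquad
f_i(\x,\y)=\Ex_{\xi\sim\mathcal D_i}F_i(\x,\y;\xi),
\]
where only client $i$ can sample from $\mathcal D_i$.

\subsection{Convergence measure}
The function $f(\x,\cdot)$ will be strongly concave, so it has a unique maximizer $\y^*(\x)$. The primal function is $\Phi(\x)=f(\x,\y^*(\x))$. A random point $\x$ is \emph{$\epsilon$-stationary} if $\Ex\|\nabla\Phi(\x)\|^2\le\epsilon^2$.

\subsection{Notation}
We stack the two variables as $\uu=(\x,\y)$. A matrix $\mA\in\R^{(d+q)\times n}$ has one column per client, and we use the \emph{normalized} norm $\|\mA\|=\|\mA\|_F/\sqrt n$. A vector is identified with the matrix whose columns all equal it, which preserves its norm. With $\mJ=\frac1n\one\one^\top$, the mean and the centered part of $\mA$ are
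\[
\bar{\mathbf a}=\tfrac1n\mA\one,\qquad \tilde\mA=\mA(\mI-\mJ).
\]
Both have norm at most $\|\mA\|$. The matrices $\nabla F(\mU;\xi)$ and $\nabla\mathbf f(\mU)$ have columns $\nabla F_i(\uu_i;\xi_i)$ and $\nabla f_i(\uu_i)$, respectively.

The superscript $(t)+k$ refers to local step $k$ of round $t$. For a random sequence of scalars, vectors or matrices indexed by the round, we set
\[
\|\mA\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\Ex\|\mA^{(t)}\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it satisfies the triangle inequality. For fixed $k$, we write $\mA^{+k}$ for the sequence $(\mA^{(t)+k})_t$.

\section{The Algorithm}

Dec-FedTrack has local step sizes $\eta_c,\eta_d>0$ for $\x$ and $\y$, and communication step sizes $\eta_s=\eta_r>0$. Put
\[
\mL=\operatorname{diag}(\eta_c\mI_d,\,-\eta_d\mI_q),\qquad
\alpha=K\eta_s\eta_c,\qquad \beta=K\eta_s\eta_d .
\]
Thus $\alpha$ and $\beta$ are the step sizes of the two players over a full round. Algorithm~\ref{alg} is Algorithm~1 of \cite{source} in stacked form. The first $d$ rows of our $\mU,\mC,\mZ$ are called $\mathbf X,\mathbf C,\mathbf Z$ there, and the last $q$ rows are called $\mathbf Y,\mathbf D,\mathbf R$.

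\begin{algorithm}[ht]
\caption{Dec-FedTrack \cite{source}}\label{alg}
\textbf{Initialize:} every column of $\mU^{(0)}$ is $\uu^{(0)}=(\x^{(0)},\y^{(0)})$, and $\mC^{(0)}=-\nabla F(\mU^{(0)};\xi)(\mI-\mJ)$.
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
  \State $\mU^{(t)+0}=\mU^{(t)}$
  \For{$k=0,\dots,K-1$}
    \State $\mU^{(t)+k+1}=\mU^{(t)+k}-\mL\big(\nabla F(\mU^{(t)+k};\xi^{(t)+k})+\mC^{(t)}\big)$
  \EndFor
  \State $\mZ^{(t)}=(K\mL)^{-1}\big(\mU^{(t)}-\mU^{(t)+K}\big)$
  \State $\mC^{(t+1)}=\mC^{(t)}+\mZ^{(t)}(\mW-\mI)$
  \State $\mU^{(t+1)}=\big(\mU^{(t)}-K\eta_s\mL\mZ^{(t)}\big)\mW$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We work under the four assumptions of \cite{source}.

\begin{assumption}\label{a:W}
The mixing matrix $\mW$ is doubly stochastic, and there is $p\in(0,1]$ with $\|\mA\mW-\mA\mJ\|^2\le(1-p)\|\mA-\mA\mJ\|^2$ for all $\mA$.
\end{assumption}
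This condition acts row by row, so the number of rows of $\mA$ is immaterial. Since $\mW\mJ=\mJ\mW=\mJ$, it gives
\begin{equation}\label{eq:mix}
\|\tilde\mA\mW\|\le\big(1-\tfrac p2\big)\|\tilde\mA\|,\qquad
\|\mA(\mW-\mI)\|=\|\tilde\mA(\mW-\mI)\|\le2\|\mA\|.
\end{equation}

\begin{assumption}\label{a:smooth}
Each $\nabla f_i$ is $\ell$-Lipschitz, and each $f_i(\x,\cdot)$ is $\mu$-strongly concave. We write $\kappa=\ell/\mu\ge1$.
\end{assumption}

\begin{assumption}\label{a:noise}
Each stochastic gradient uses a fresh independent sample, is unbiased, and satisfies $\Ex\|\nabla F_i(\uu;\xi_i)-\nabla f_i(\uu)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{a:low}
$\Phi^*=\inf_\x\Phi(\x)$ is finite.
\end{assumption}

The initialization enters through $\Delta=\Phi(\x^{(0)})-\Phi^*$, $\delta_0=\|\y^{(0)}-\y^*(\x^{(0)})\|^2$ and
\[
\zeta^2=\Ex\big\|\mC^{(0)}+\nabla\mathbf f(\mU^{(0)})(\mI-\mJ)\big\|^2 .
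\]
Up to sign, the last matrix is the centered noise of the initial gradients, so $\zeta\le\sigma$.

\begin{theorem}\label{thm}
Let Assumptions \ref{a:W}--\ref{a:low} hold, and let the step sizes satisfy
\begin{equation}\label{eq:steps}
K\eta_d\le\frac{p}{200\kappa\ell},\qquad
K\eta_s\eta_d\le\frac{p^2}{200\kappa\ell},\qquad
\eta_c\le\frac{\eta_d}{32\kappa^2}.
\end{equation}
Then, for all $T,K\ge1$,
\begin{equation}\label{eq:main}
\Big(\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla\Phi(\xb^{(t)})\|^2\Big)^{1/2}
\le16\sqrt{\frac{\Delta+\mu\delta_0}{\alpha T}}+\frac{7\zeta}{\sqrt T}+\frac{7\sigma}{\sqrt K}+\frac{56\kappa\sigma}{\sqrt{nK}} .
\end{equation}
In particular, take $\eta_d=\Theta(\frac{p}{\kappa K\ell})$, $\eta_c=\Theta(\frac{\eta_d}{\kappa^2})$ and $\eta_s=\eta_r=\Theta(p)$, with constants obeying \eqref{eq:steps}. Then some $\xb^{(t)}$ with $0\le t<T$ is $\epsilon$-stationary for
\begin{equation}\label{eq:TK}
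T=O\Big(\frac{\kappa^3}{p^2\epsilon^2}\Big)H\ell,\qquad
K=O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\kappa^2\sigma^2}{n\epsilon^2}\Big),
\qquad\text{where}\quad
H=\Delta+\frac{p^2\zeta^2}{\kappa^3\ell}+\frac{\ell\delta_0}{\kappa},
\end{equation}
rounded up to positive integers, and for all larger $T$ and $K$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm} contains the main theorem of \cite{source} (Theorem~1, restated and proved there as Theorem~A.1). The bounds on $K$ are compared in Table~\ref{tab}. The bound on $T$ in \cite{source} is ours with $H$ replaced by the initial value $\mathcal H_0$ of the Lyapunov function. With the weights of \cite[Lemma A.12]{source}, that value is
\[
\mathcal H_0=\Theta\Big(\Delta+\frac{p^2\zeta^2}{\kappa^3\ell}+\frac{\ell\delta_0}{\kappa p}\Big),
\]
so $H=O(\mathcal H_0)$. Theorem~A.1 counts the first two terms as constants and writes $\mathcal H_0=O(1+\frac{\ell\delta_0}{\kappa p})$. The main text of \cite{source} prints $\frac{\delta_0}{K\kappa p}$ for the last term. We take this to be a misprint, since it disagrees with the definition of $\mathcal H_0$, and Appendix~\ref{app:example} shows that it cannot hold with absolute constants. Finally, the estimate $\delta_0=O(q/\mu^2)$ in \cite{source} is a condition on the starting point. By \eqref{eq:sc} below, it holds whenever the entries of $\nabla_yf(\uu^{(0)})$ are $O(1)$.
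\end{remark}

\begin{remark}
As in the original theorem, $K$ grows as $\epsilon$ decreases. The fixed-$K$ regime of \cite[Remark 2]{source} is a separate statement with other step sizes, and we do not treat it.
\end{remark}

\subsection{Proof of the Theorem}

We state the ingredients here and prove all of them in Appendix~\ref{app:proofs}. The first collects standard facts; for (i) and (ii), compare \cite[Lemma 4.3]{ljj}.

\begin{proposition}\label{prop}
Under Assumption~\ref{a:smooth}:
\begin{enumerate}
\item[(i)] $\y^*$ is $\kappa$-Lipschitz;
\item[(ii)] $\nabla f(\x,\y^*(\x))=(\nabla\Phi(\x),\mathbf 0)$, and $\nabla\Phi$ is $2\kappa\ell$-Lipschitz;
\item[(iii)] $\|\y+\beta\nabla_yf(\x,\y)-\y^*(\x)\|\le(1-\frac{\beta\mu}2)\|\y-\y^*(\x)\|$ whenever $0<\beta\le\frac1{\kappa\ell}$.
\end{enumerate}
\end{proposition}

Every contraction in the proof is handled by the following inequality.

\begin{lemma}\label{lem:rec}
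Let $\lambda\in(0,1]$. If nonnegative random variables satisfy $a_{t+1}\le(1-\lambda)a_t+b_t$ for $0\le t<T$, then
\[
\|a\|_T\le\sqrt{\frac{\Ex a_0^2}{\lambda T}}+\frac{\|b\|_T}{\lambda}.
\]
\end{lemma}

Next, define the true gradient at the network average and the error made in estimating it:
\[
\gb^{(t)}=\nabla f(\ub^{(t)}),\qquad \eb^{(t)}=\zb^{(t)}-\gb^{(t)} .
\]
Averaging line 8 of Algorithm~\ref{alg} over the clients shows that the mean performs inexact GDA:
\begin{equation}\label{eq:gda}
\xb^{(t+1)}=\xb^{(t)}-\alpha\big(\gb_x^{(t)}+\eb_x^{(t)}\big),\qquad
\yb^{(t+1)}=\yb^{(t)}+\beta\big(\gb_y^{(t)}+\eb_y^{(t)}\big).
\end{equation}
Here the subscripts select the two blocks. Under the hypotheses of Theorem~\ref{thm}, the error and the gradient control each other.

\begin{lemma}[Network error]\label{lem:net}
\[
\|\eb\|_T\le\frac{\sigma}{\sqrt{nK}}+\frac1{8\kappa}\Big(\|\gb\|_T+\frac\sigma{\sqrt K}+\frac\zeta{\sqrt T}\Big).
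\]
\end{lemma}

\begin{lemma}[Inexact GDA]\label{lem:gda}
\[
S:=\max\big\{\|\nabla\Phi(\xb)\|_T,\ \|\gb\|_T\big\}\le2\sqrt{\frac{\Delta+\mu\delta_0}{\alpha T}}+7\kappa\|\eb\|_T .
\]
\end{lemma}

By Assumptions \ref{a:smooth} and \ref{a:noise} and induction, all iterates are square integrable. Hence all the norms we use are finite and can be moved across inequalities.

\begin{proof}[Proof of Theorem~\ref{thm}]
Substituting Lemma~\ref{lem:net} into Lemma~\ref{lem:gda} gives
\[
S\le2\sqrt{\frac{\Delta+\mu\delta_0}{\alpha T}}+\frac{7\kappa\sigma}{\sqrt{nK}}+\frac78\Big(S+\frac\sigma{\sqrt K}+\frac\zeta{\sqrt T}\Big).
\]
Solving for $S$ yields \eqref{eq:main}. Each of the four terms in \eqref{eq:main} is at most $\epsilon/4$ once
\[
T\ge\frac{64^2(\Delta+\mu\delta_0)}{\alpha\epsilon^2}+\frac{28^2\zeta^2}{\epsilon^2},\qquad
K\ge\frac{28^2\sigma^2}{\epsilon^2}+\frac{224^2\kappa^2\sigma^2}{n\epsilon^2},
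\]
and then $\min_{t<T}\Ex\|\nabla\Phi(\xb^{(t)})\|^2\le\epsilon^2$. Since $\alpha=\Theta(\frac{p^2}{\kappa^3\ell})$ and $\mu=\ell/\kappa$, these thresholds are \eqref{eq:TK}.
\end{proof}

\section{Conclusion}
The network average of Dec-FedTrack is an inexact GDA iteration. Apart from noise and initialization terms, the network produces a relative gradient error of at most $1/(8\kappa)$, and GDA amplifies errors by at most $7\kappa$. The convergence theorem holds because the product of these two numbers is less than one.

\appendix
\section{Appendix}

\subsection{Proof of Intermediate Lemmas}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $r=\|\y-\y^*(\x)\|$. Since $\nabla_yf(\x,\y^*(\x))=\mathbf 0$, strong concavity and smoothness give
\begin{equation}\label{eq:sc}
\langle\nabla_yf(\x,\y),\y-\y^*(\x)\rangle\le-\mu r^2,\qquad
\mu r\le\|\nabla_yf(\x,\y)\|\le\ell r .
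\end{equation}
(i) For $\y=\y^*(\x')$ we get $\mu r\le\|\nabla_yf(\x,\y)-\nabla_yf(\x',\y)\|\le\ell\|\x-\x'\|$.

\noindent(ii) The difference $\Phi(\x')-\Phi(\x)$ lies between the values of $f(\x',\y)-f(\x,\y)$ at $\y=\y^*(\x)$ and at $\y=\y^*(\x')$. By smoothness and (i), both values equal $\langle\nabla_xf(\x,\y^*(\x)),\x'-\x\rangle+O(\|\x'-\x\|^2)$. This identifies $\nabla\Phi$, which is then Lipschitz with constant $\ell(1+\kappa)\le2\kappa\ell$.

\noindent(iii) By \eqref{eq:sc}, the square of the left side is at most $(1-2\beta\mu+\beta^2\ell^2)r^2\le(1-\beta\mu)r^2\le(1-\frac{\beta\mu}{2})^2r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Write $b_t=\lambda(b_t/\lambda)$. Convexity of the square gives $a_{t+1}^2\le(1-\lambda)a_t^2+b_t^2/\lambda$. Summing, we get $\lambda\sum_{t<T}a_t^2\le a_0^2+\lambda^{-1}\sum_{t<T}b_t^2$. Divide by $\lambda T$, take expectations, and take square roots.
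\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $\mG^{(t)}$ have columns $\nabla f_i(\ub^{(t)})$, so that its mean is $\gb^{(t)}$. Let $\mQ^{(t)}=\mC^{(t)}+\tilde\mG^{(t)}$ be the correction error; then $\Ex\|\mQ^{(0)}\|^2=\zeta^2$. The mean of $\mC^{(0)}$ is zero and $(\mW-\mI)\one=\mathbf 0$, so every $\mC^{(t)}$ and every $\mQ^{(t)}$ has mean zero. For $0\le k\le K$, define
\begin{equation}\label{eq:partial}
\mE^{(t)+k}=\frac1K\sum_{j<k}\big(\nabla F(\mU^{(t)+j};\xi^{(t)+j})-\mG^{(t)}\big),\qquad
\mZ^{(t)+k}=\frac kK\big(\mQ^{(t)}+\gb^{(t)}\big)+\mE^{(t)+k}.
\end{equation}
Since $\mQ^{(t)}+\gb^{(t)}=\mC^{(t)}+\mG^{(t)}$, the local steps read $\mU^{(t)+k}=\mU^{(t)}-K\mL\mZ^{(t)+k}$. In particular $\mZ^{(t)+K}=\mZ^{(t)}$, and $\eb^{(t)}$ is the mean of $\mE^{(t)+K}$. Finally, let
\[
D=\max_{0\le k<K}\|\mU^{+k}-\ub\|_T,\qquad
M=\ell D+\|\gb\|_T+\frac\sigma{\sqrt K}+\frac\zeta{\sqrt T}.
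\]
We will show that the drift term $\ell D$ is only a small fraction of $M$.

\smallskip
\emph{Step 1: gradient errors.}
Split the $j$th summand of $\mE^{(t)+k}$ into $\nabla\mathbf f(\mU^{(t)+j})-\mG^{(t)}$ and the sampling noise. The first part has norm at most $\ell\|\mU^{(t)+j}-\ub^{(t)}\|$. The $nK$ noise vectors of a round have second moments at most $\sigma^2$. They are pairwise orthogonal in $L^2$, because each is centered given the past and the clients sample independently. The noise part of $\mE^{(t)+k}$ therefore has second moment at most $\sigma^2/K$, and its mean over the clients has second moment at most $\sigma^2/(nK)$. Hence
\begin{equation}\label{eq:E}
\|\mE^{+k}\|_T\le\ell D+\frac\sigma{\sqrt K},\qquad
\|\eb\|_T\le\ell D+\frac\sigma{\sqrt{nK}} .
\end{equation}

\emph{Step 2: tracking.}
By line 7 of Algorithm~\ref{alg}, \eqref{eq:partial} and $\one^\top(\mW-\mI)=\mathbf 0$,
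\[
\mQ^{(t+1)}=\mQ^{(t)}\mW+\mE^{(t)+K}(\mW-\mI)+\big(\tilde\mG^{(t+1)}-\tilde\mG^{(t)}\big).
\]
As $\ell\beta\le1$, the last term has norm at most $\ell\|\ub^{(t+1)}-\ub^{(t)}\|\le\ell\beta\|\zb^{(t)}\|\le\|\gb^{(t)}\|+\|\mE^{(t)+K}\|$. So \eqref{eq:mix} gives
\[
\|\mQ^{(t+1)}\|\le\big(1-\tfrac p2\big)\|\mQ^{(t)}\|+3\|\mE^{(t)+K}\|+\|\gb^{(t)}\| .
\]
Lemma~\ref{lem:rec} and \eqref{eq:E} yield
$\|\mQ\|_T\le\zeta\sqrt{2/(pT)}+\frac2p\big(3\|\mE^{+K}\|_T+\|\gb\|_T\big)\le6M/p$.
By \eqref{eq:partial} and \eqref{eq:E}, it follows that
\begin{equation}\label{eq:Z}
\|\mZ^{+k}\|_T\le\|\mQ\|_T+M\le\frac{7M}p\qquad(0\le k\le K).
\end{equation}

\emph{Step 3: consensus and drift.}
Centering line 8 and using \eqref{eq:mix} gives
\[
\|\tilde\mU^{(t+1)}\|\le\big(1-\tfrac p2\big)\|\tilde\mU^{(t)}\|+\beta\|\mZ^{(t)}\| .
\]
Since $\tilde\mU^{(0)}=\mathbf 0$, Lemma~\ref{lem:rec} yields $\|\tilde\mU\|_T\le\frac{2\beta}p\|\mZ\|_T$. Now $\mU^{(t)+k}-\ub^{(t)}=\tilde\mU^{(t)}-K\mL\mZ^{(t)+k}$, so \eqref{eq:Z} and \eqref{eq:steps} give
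\[
\ell D\le\ell\Big(\frac{2\beta}p+K\eta_d\Big)\frac{7M}p\le\frac{21M}{200\kappa}\le\frac M{9\kappa}.
\]
Thus $8\kappa\ell D\le(9\kappa-1)\ell D\le M-\ell D=\|\gb\|_T+\sigma/\sqrt K+\zeta/\sqrt T$. Inserting this into the second bound of \eqref{eq:E} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gda}]
Let
\[
r_t=\|\yb^{(t)}-\y^*(\xb^{(t)})\|,\qquad
b_t=\ell r_t+\|\eb^{(t)}\|,\qquad
N=\|\nabla\Phi(\xb)\|_T+\|b\|_T .
\]
By smoothness and Proposition~\ref{prop}(ii), both $\gb^{(t)}$ and $\zb^{(t)}$ lie within distance $b_t$ of $(\nabla\Phi(\xb^{(t)}),\mathbf 0)$. Hence $S\le N$ and $\|\zb\|_T\le N$, and it is enough to bound $N$.

\smallskip
\emph{Step 1: descent.}
Since $2\kappa\ell\alpha\le1$, the smoothness of $\Phi$ and \eqref{eq:gda} give
\begin{align*}
\Phi(\xb^{(t+1)})-\Phi(\xb^{(t)})
&\le-\alpha\langle\nabla\Phi(\xb^{(t)}),\zb_x^{(t)}\rangle+\frac\alpha2\|\zb_x^{(t)}\|^2\\
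&=-\frac\alpha2\|\nabla\Phi(\xb^{(t)})\|^2+\frac\alpha2\|\zb_x^{(t)}-\nabla\Phi(\xb^{(t)})\|^2 .
\end{align*}
The last norm is at most $b_t$. Summing over $t$ and taking expectations, we get $\|\nabla\Phi(\xb)\|_T^2\le\frac{2\Delta}{\alpha T}+\|b\|_T^2$. Therefore
\begin{equation}\label{eq:N}
N\le\sqrt{\frac{2\Delta}{\alpha T}}+2\|b\|_T .
\end{equation}

\emph{Step 2: ascent.}
By \eqref{eq:gda} and parts (iii) and (i) of Proposition~\ref{prop},
\[
r_{t+1}\le\big(1-\tfrac{\beta\mu}2\big)r_t+\beta\|\eb^{(t)}\|+\kappa\alpha\|\zb^{(t)}\| .
\]
Apply Lemma~\ref{lem:rec}, and then use $\beta\ge32\kappa^2\alpha$:
\begin{align*}
\|b\|_T\le\ell\|r\|_T+\|\eb\|_T
&\le\sqrt{\frac{2\kappa^2\mu\delta_0}{\beta T}}+(2\kappa+1)\|\eb\|_T+\frac{2\kappa^2\alpha}\beta N\\
&\le\frac14\sqrt{\frac{\mu\delta_0}{\alpha T}}+3\kappa\|\eb\|_T+\frac N{16}.
\end{align*}
Insert this into \eqref{eq:N}. By the Cauchy--Schwarz inequality, $\sqrt{2\Delta}+\frac12\sqrt{\mu\delta_0}\le\frac32\sqrt{\Delta+\mu\delta_0}$, so
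\[
\frac78N\le\frac32\sqrt{\frac{\Delta+\mu\delta_0}{\alpha T}}+6\kappa\|\eb\|_T .
\]
The lemma follows because $12/7\le2$ and $48/7\le7$.
\end{proof}

\subsection{Dependence on the Initial Point}\label{app:example}

This example is not used in the proof of Theorem~\ref{thm}. It shows that more local steps cannot remove $\delta_0$ from the number of rounds, so the term $\frac{\delta_0}{K\kappa p}$ mentioned in Remark~1 cannot be taken literally.

Take $n=d=p=1$, $q=4^m$ and a unit vector $\vv\in\R^q$, and use exact gradients of
\[
f(x,\y)=\sqrt{1+x^2}-\tfrac12\|\y-x\vv\|^2 .
\]
The assumptions hold with $\ell=2$, $\mu=1$ and any $\sigma$. We have $\Phi(x)=\sqrt{1+x^2}$, and all corrections vanish. Start from $x=1$ and $\y=(1-2^m)\vv$, so that $\Delta<1$, $\zeta=0$ and $\delta_0=q/\mu^2$. Of the step sizes we require only $K\eta_d\le\frac12$ and $\beta\le\frac12$.

Let $w=x-\langle\vv,\y\rangle$, which is initially $2^m$. A local step adds $\eta_c(w-\Phi'(x))$ to $x$ and adds $\eta_dw$ to $\langle\vv,\y\rangle$. If $w\ge1$, the step does not decrease $x$, and it multiplies $w$ by at least $1-\eta_d$. A round that starts with $w\ge2$ therefore keeps $w\ge1$ throughout its local steps. It does not decrease $x$, and it multiplies $w$ by at least $1-\beta\ge\frac12$. By induction, $x^{(t)}\ge1$ and $\Phi'(x^{(t)})\ge1/\sqrt2$ for all $t\le m$.

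Reaching $\epsilon=\frac12$ thus takes more than $m$ rounds, for every $K$. With $\sigma^2=q$ the prescribed $K$ has order $q$, and the expression $\mathcal H_0=O(1+\frac{\delta_0}{K\kappa p})$ would give a number of rounds independent of $m$.

\end{document}
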